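# One Next State Is Enough: AlgaeDICE without Double Sampling under Known Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal AlgaeDICE trains a policy and a single critic from off-policy data. In a stochastic environment its objective appears to require two independent next states per state-action pair. In general this cannot be repaired, since a realizable critic and good coverage do not suffice for offline reinforcement learning. We study systems whose next state is an *arbitrary* unknown function of the state and action, plus noise with a known density. We prove that the mean squared Bellman residual can be estimated from single transitions, uniformly over all such dynamics, if and only if the characteristic function of the noise has no zero. In that case a corrected objective competes with every covered policy in a given class and recovers the policy gradient. Its only representational assumption is realizability of the critic. For Laplace noise the correction is exact, and the sample complexity is polynomial and dimension-free. For Gaussian noise in dimension $d$, the optimal cost of a bilinear correction with bias $\varepsilon$ is $\exp\Theta\big(\log\frac1\varepsilon+d^{1/3}\log^{2/3}\frac1\varepsilon\big)$. For uniform noise, offline learning remains impossible.

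## 1 Introduction

AlgaeDICE (Nachum et al., 2019) offers a simple route to off-policy reinforcement learning (RL). One critic minimizes an objective, the policy maximizes the same objective, and the resulting gradient is the on-policy gradient of a regularized return. The objective, however, applies a convex function to an expectation over the next state, while a dataset usually records only one next state for each state-action pair. This is the *double sampling* problem (Baird, 1995). Nachum et al. address it in theory with a second function class, and use a biased estimate in their continuous-control experiments.

Later work showed that the difficulty is information-theoretic. With deterministic transitions, realizability and coverage suffice for offline RL (Chen and Jiang, 2019). With stochastic transitions they do not, even if the critic class has two members and the data cover every policy (Foster et al., 2022). Positive results therefore assume more, typically Bellman completeness, a realizable class of density ratios or models, or a much stronger form of coverage.

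We ask what happens in the usual model of stochastic control,
$$s'=F(s,a)+\xi,$$
when the law of $\xi$ is known and nothing is assumed about $F$. The function $F$ cannot be learned, and the Bellman residual may be an arbitrarily irregular function of $(s,a)$. The answer turns out to depend on the noise law.

| Noise | Cost $B$ of replacing the second next state, at bias $\varepsilon$ |
|---|---|
| Multivariate Laplace | at most $5$, with no bias, in every dimension |
| Multivariate Student-$t$, or isotropic non-Gaussian stable | bounded independently of the dimension |
| Gaussian | $\exp\Theta\big(\log\frac1\varepsilon+d^{1/3}\log^{2/3}\frac1\varepsilon\big)$ |
| Characteristic function without zeros | finite |
| Characteristic function with a zero, e.g. uniform | infinite for small $\varepsilon$ |

The cost is defined in Section 4. It multiplies our sample size bounds by $B^2$. Whenever it is finite for every $\varepsilon$, a corrected Primal AlgaeDICE learns from a single realizable critic class. To our knowledge, this is the first such guarantee for stochastic systems with unrestricted mean dynamics under ordinary single-policy coverage.

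## 2 Background

Consider an MDP with discount $\gamma\in(0,1)$, initial distribution $\mu_0$ and reward function $r$. For a policy $\pi$ and a critic $\nu:S\times A\to\mathbb R$, write
$$\nu^\pi(s)=\mathbb E_{a\sim\pi(s)}\nu(s,a),\qquad \delta_{\pi,\nu}(s,a)=r(s,a)+\gamma\,\mathbb E[\nu^\pi(s')\mid s,a]-\nu(s,a).$$
Let $Q_\pi$ be the action-value function, $d^\pi$ the normalized discounted occupancy, and $J(\pi)=\mathbb E_{d^\pi}r$ the return. The data are $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim d^{\mathcal D}$, together with $n$ independent initial states. The distribution $d^{\mathcal D}$ is arbitrary and unknown. We write $w_\pi=d^\pi/d^{\mathcal D}$ when this density exists, and $\hat{\mathbb E}$ for sample averages.

For $\alpha>0$ and a convex $f$ whose conjugate satisfies $f_*(0)=0$, Primal AlgaeDICE solves $\max_\pi\min_\nu J_f(\pi,\nu)$, where
$$J_f(\pi,\nu)=(1-\gamma)\,\mathbb E_{\mu_0}\nu^\pi+\alpha\,\mathbb E_{d^{\mathcal D}}f_*(\delta_{\pi,\nu}/\alpha).\tag{1}$$
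By telescoping, the first term equals $J(\pi)-\mathbb E_{d^\pi}\delta_{\pi,\nu}$. The Fenchel–Young inequality then gives, for every bounded $\nu$,
$$J_f(\pi,\nu)\ge J(\pi)-\alpha\,\mathbb E_{d^{\mathcal D}}f(w_\pi).\tag{2}$$

We use a finite policy class $\Pi$ and a finite critic class $\mathcal N$. For a failure probability $\beta$, put $L=\log(8|\Pi||\mathcal N|/\beta)$. The first two assumptions below hold throughout.

**Assumption 1 (Boundedness).** We have $|r|\le1$, and $|\nu|\le U$ for all $\nu\in\mathcal N$, where $U\ge1$.

**Assumption 2 (Known additive noise).** States are pairs $s=(z,y)\in\mathcal Z\times\mathbb R^d$, and
$$z'=F_0(s,a),\qquad y'=F(s,a)+\xi.$$
The space $\mathcal Z$ is arbitrary, and $F_0,F$ are arbitrary unknown measurable maps. The noise $\xi$ is drawn independently from a known density $k$.

**Assumption 3 (Realizability).** For each $\pi\in\Pi$, some $\nu\in\mathcal N$ has $J_f(\pi,\nu)\le J(\pi)$.

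Since $J_f(\pi,Q_\pi)=J(\pi)$, Assumption 3 holds if $\mathcal N$ contains $Q_\pi$ for each $\pi$. It also holds if $\mathcal N$ contains the AlgaeDICE critic, which is the unconstrained minimizer of (1).

We write $Ku(y)=\mathbb E\,u(y+\xi)$ and $\hat k(\omega)=\mathbb E\,e^{i\omega\cdot\xi}$. Operators such as $K$ act on $y$ with $z$ held fixed. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^d$, and $P_tu(y)=\mathbb E\,u(y+\sqrt tZ)$.

## 3 Single-Sample AlgaeDICE via Deconvolution

We start with the case in which the correction has a closed form. Section 4 treats general noise, and Appendix A contains all proofs.

### 3.1 An Unbiased Objective under Laplace Noise

Fix one logged transition, and regard its temporal-difference error as a function of the next state:
$$u(y)=r+\gamma\,\nu^\pi(z',y)-\nu(s,a).\tag{3}$$
The learner knows the whole function $u$, and hence also $h=Ku$. The Bellman residual is $h(\theta)$, where $\theta=F(s,a)$. So each term of (1) is a known function evaluated at a hidden point $\theta$, and the logged $y'$ is one noisy measurement of that point. We need a function $T$ with $KT=\Phi(h)$, where $\Phi(x)=\alpha f_*(x/\alpha)$.

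Let $\xi$ be multivariate Laplace, meaning $\xi=\sqrt\tau Z$ with $\tau$ an independent exponential variable of mean one. Then $K=(I-\frac12\Delta)^{-1}$, which suggests $T=(I-\frac12\Delta)\Phi(h)$. Inverting $K$ is an unbounded operation in general. Here, however, the chain rule produces only the derivatives $\Delta h=2(h-u)$ and $\nabla h$, and both are bounded however rough the critic is. This gives the first theorem.

**Theorem 1 (Exact correction).** *Let $\xi$ be multivariate Laplace, $u$ bounded and measurable, $h=Ku$, and $\Phi\in C^2(\mathbb R)$. Define*
$$D_\Phi u=\Phi(h)+\Phi'(h)\,(u-h)-\tfrac12\Phi''(h)\,|\nabla h|^2.$$
*Then $|\nabla h|\le\sqrt2\,\|u\|_\infty$, and $\mathbb E\,D_\Phi u(\theta+\xi)=\Phi(h(\theta))$ for every $\theta\in\mathbb R^d$.*

With $u$ as in (3) and any $f_*\in C^2$, it follows that
$$\hat J_f(\pi,\nu)=(1-\gamma)\,\hat{\mathbb E}\,\nu^\pi(s_0)+\hat{\mathbb E}\,D_\Phi u(y')\tag{4}$$
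is an unbiased estimate of the Primal AlgaeDICE objective. Computing it involves the critic at perturbed copies of $s'$. It uses no further transitions and no estimate of $F$.

### 3.2 Policy Optimization from Realizability Alone

The last term of $D_\Phi u$ can be of order $1/\alpha$. It has a fixed sign, so unbiasedness bounds its mean and hence its variance. A Lipschitz choice of $f_*$ exploits this.

**Theorem 2 (Laplace noise).** *Let $\xi$ be multivariate Laplace and $W\ge1$. Take*
$$f_*(x)=W^2\big(\sqrt{1+x^2/W^2}-1\big),\qquad \alpha=U\big(L/(Wn)\big)^{1/3},$$
*and let $\hat\pi$ maximize $\min_{\nu\in\mathcal N}\hat J_f(\pi,\nu)$ over $\Pi$. Under Assumption 3, with probability at least $1-\beta$,*
$$J(\hat\pi)\ge J(\pi)-26\,U\Big(\frac{W^2L}{n}\Big)^{1/3}\qquad\text{for all }\pi\in\Pi\text{ with }\|w_\pi\|_\infty\le W.$$

The bound does not involve the dimension, the size of the state space, or any regularity of $F$, $\nu$ or $\pi$. Apart from the noise model, its assumptions are weaker than those under which Foster et al. (2022) prove impossibility.

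## 4 A Fourier View of Double Sampling

For quadratic $f$, the second next state is needed only to estimate products $Ku\cdot Kv$. We now determine when one next state can do this, and at what cost.

**Definition.** A *$(B,\varepsilon)$-splitter* is a bilinear map $(u,v)\mapsto u\diamond v$ on bounded measurable functions on $\mathbb R^d$ such that, whenever $|u|,|v|\le1$,
$$\|u\diamond v\|_\infty\le B,\qquad \|K(u\diamond v)-Ku\cdot Kv\|_\infty\le\varepsilon.$$
We take $B\ge1$, and by averaging we may take $\diamond$ symmetric. The *cost* $B(\varepsilon)$ is the infimum of the feasible $B$.

**Theorem 3 (When the Bellman residual is learnable).** *The following are equivalent.*

1. *$\hat k$ has no zero in $\mathbb R^d$.*
2. *$B(\varepsilon)<\infty$ for every $\varepsilon>0$.*
3. *For every $\varepsilon>0$ there is a sample size $n$ with the following property. Given any $\mathcal Z$, $A$, $\pi$ and $|\nu|\le1$, some estimator is within $\varepsilon$ of $\mathbb E_{d^{\mathcal D}}\delta_{\pi,\nu}^2$ with probability at least $2/3$, whatever $F_0,F,r$ and $d^{\mathcal D}$ are.*

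Statement 3 allows arbitrary estimators, so splitters succeed whenever any method does. The next theorem quantifies their cost.

**Theorem 4 (The cost of one next state).**

*(a) Multivariate Laplace noise has the $(5,0)$-splitter*
$$u\diamond v=u\,Kv+v\,Ku-Ku\,Kv-\nabla Ku\cdot\nabla Kv.$$

*(b) Let $\xi=\sqrt\tau Z$, where $\tau>0$ is independent of $Z$, is infinitely divisible, has a density, and has $0$ in its support. Then $B(\varepsilon)$ is bounded by a finite quantity that depends only on $\varepsilon$ and the law of $\tau$.*

*(c) Let $\xi=Z$ and $\ell=\log(1/\varepsilon)$. There are absolute constants $c,c',\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\big(\ell+d^{1/3}\ell^{2/3}\big)\le\log B(\varepsilon)\le c'\big(\ell+d^{1/3}\ell^{2/3}\big).$$

Part (b) covers isotropic non-Gaussian stable laws. It also covers multivariate Student-$t$ laws, whose inverse-gamma variance is infinitely divisible (Grosswald, 1976). The splitter in (c) is explicit: it adds Gaussian noise to $s'$ at several variances and correlations, and takes a signed combination of the results.

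Now take $f_*(x)=x^2/2$. Given any $(B,\varepsilon)$-splitter, define
$$\hat J_\diamond(\pi,\nu)=(1-\gamma)\hat{\mathbb E}\,\nu^\pi(s_0)+\frac1{2\alpha}\hat{\mathbb E}\Big[(r-\nu)^2+2\gamma(r-\nu)\,\nu^\pi(s')+\gamma^2(\nu^\pi\diamond\nu^\pi)(s')\Big],\tag{5}$$
where $\nu$ stands for $\nu(s,a)$. Only the last term differs from the biased single-sample objective.

For a differentiable policy, let $\psi$ be the derivative of $\log\pi(a|s)$ in one parameter direction, and put $\nu^\psi(s)=\mathbb E_{a\sim\pi(s)}[\nu\psi]$. The policy gradient of (5) in that direction is
$$\hat g(\nu)=(1-\gamma)\hat{\mathbb E}\,\nu^\psi(s_0)+\frac1\alpha\hat{\mathbb E}\Big[\gamma(r-\nu)\,\nu^\psi(s')+\gamma^2(\nu^\pi\diamond\nu^\psi)(s')\Big].$$

**Theorem 5 (Corrected AlgaeDICE).** *Put $\eta=U^2\big(\varepsilon+9B\sqrt{2L/n}\big)$. Each of the following holds with probability at least $1-\beta$.*

*(a) Let $C\ge1$ and $\alpha=2\sqrt{\eta/C}$, and suppose Assumption 3 holds. If $\hat\pi$ maximizes $\min_{\nu\in\mathcal N}\hat J_\diamond(\pi,\nu)$ over $\Pi$, then*
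$$J(\hat\pi)\ge J(\pi)-2\sqrt{C\eta}\qquad\text{for all }\pi\in\Pi\text{ with }\mathbb E_{d^{\mathcal D}}w_\pi^2\le C.$$

*(b) Fix $0<\alpha\le2U$ and a policy $\pi$ with $w_\pi\le W$ and $|\psi|\le1$. Suppose $\mathcal N$ contains the AlgaeDICE critic $\nu^*_\pi$, the $Q$-function of $\pi$ for the reward $r-\alpha w_\pi$. If $\hat\nu$ minimizes $\hat J_\diamond(\pi,\cdot)$ over $\mathcal N$, then*
$$\big|\hat g(\hat\nu)-\mathbb E_{d^\pi}[\nu^*_\pi\psi]\big|\le\frac{\eta+2U\sqrt\eta}{\alpha}+\frac{4\sqrt{W\eta}}{1-\gamma}.$$

The target in (b) is the regularized on-policy gradient of Nachum et al. (2019, Theorem 2). It is within $\alpha W/(1-\gamma)$ of the unregularized gradient. Thus one realizable function suffices to estimate the on-policy gradient in a stochastic environment.

**Remark (Gaussian sample complexity).** For a target suboptimality $\kappa\le1$, put $\Lambda=\log(2CU/\kappa)$. Apply Theorems 4(c) and 5(a) with $\varepsilon=\min\{\varepsilon_0,\kappa^2/(8CU^2)\}$. It then suffices to have
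$$n=L\cdot\exp O\big(\Lambda+d^{1/3}\Lambda^{2/3}\big).$$
In any fixed dimension this is polynomial in $C$, $U$ and $1/\kappa$.

**Remark (state-dependent noise).** All our constructions commute with translations. They therefore extend to $y'=F(s,a)+G(s,a)\xi$ for any known matrix $G(s,a)$: apply them to $x\mapsto u(y'+G(s,a)x)$ and evaluate at $x=0$. The bounds are unchanged, with $d$ the dimension of $\xi$. In particular, they do not deteriorate as the noise becomes small.

Knowing the noise law is not sufficient by itself.

**Theorem 6 (Uniform noise).** *Let $d=1$, $\gamma=1/2$, and let $\xi$ be uniform on $[0,1]$. For every $n$ there are a family of two-action MDPs, a common known $d^{\mathcal D}$, and a class $\mathcal N$ of two critics with $U=1$, such that:*

- *in every member, all policies satisfy $Q_\pi\in\mathcal N$ and $w_\pi\le4$;*
- *every algorithm has expected suboptimality at least $1/100$ on some member.*

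## 5 Related Work

Sutton and Barto (2018, §11.6) observe that the Bellman error is not learnable in general. The standard remedy fits the conditional expectation with an auxiliary class (Antos et al., 2008; Dai et al., 2018), as Fenchel AlgaeDICE does. Other methods avoid completeness by assuming realizable weight functions (Jiang and Huang, 2020; Zhan et al., 2022; Huang and Jiang, 2022), and van der Laan and Kallus (2026) show that a realizable ratio alone suffices for evaluation. Xie and Jiang (2021) need only value realizability, but require every transition density to be bounded relative to the data. Under additive noise that constant is uncontrolled when the noise is small compared with the state space.

Our passage from residual estimates to policy guarantees follows the regularized pessimism argument of Xie et al. (2021). Theorem 6 adapts the planted-subset construction of Foster et al. (2022).

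The closest attempt to use the form of the dynamics against double sampling is that of Zhu and Ying (2020). They build a surrogate second sample from the next increment of a trajectory, which is accurate when the transition kernel varies slowly. Kakade et al. (2020) and Ren et al. (2022) use additive Gaussian noise together with a learnable class for $F$. Mou (2026) exploits ellipticity in continuous time. We require a known noise law and place no condition on $F$.

Correcting a loss for noisy inputs is a classical idea in measurement-error statistics (Stefanski, 1989), including the differential correction for Laplace errors (Hong and Tamer, 2003). Adding noise and extrapolating is the SIMEX idea of Cook and Stefanski (1994). Lou et al. (2024, 2025) construct signed kernels from Laplace and Gaussian sources for reductions between statistical models. Extrapolation of bounded analytic functions also underlies population recovery (Polyanskiy et al., 2017).

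What we add is the use of these ideas for products of conditional expectations of arbitrary bounded functions. The dimension-free bounds, the characterization in Theorem 3, the exponent $d^{1/3}$ and the consequences for offline RL appear to be new.

## 6 Conclusion

Under known additive noise, double sampling is a deconvolution problem. It is solvable exactly when the characteristic function of the noise has no zero, and Primal AlgaeDICE then needs only its one critic class.

The results have limits. The noise law must be known, although an error of $\rho$ in total variation adds at most $(2B+4)\rho$ to a splitter's bias. The Gaussian lower bound concerns splitters, and we do not know whether other estimators can have a milder dependence on $d$. We prove impossibility of policy learning for uniform noise only. The rates in $n$ are not claimed to be optimal, and we do not address computation or empirical performance.

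# Appendix

## A Proof Details

We use three classical results.

- **Wiener's lemma** (Rudin, 1962). If $k\in L^1(\mathbb R^d)$ and $\hat k$ has no zero on a compact set, then some $g\in L^1$ has $\hat g\hat k=1$ on that set.
- **Nyman's theorem** (see Dales, 2000). If $p\in L^1(\mathbb R_+)$ has $0$ in its support and its Laplace transform has no zero in the closed right half-plane, then $p*L^1(\mathbb R_+)$ is dense in $L^1(\mathbb R_+)$.
- **Grothendieck's inequality** (Pisier, 2012), in the form stated in A.6.

We also use the following fact about boundaries. If $R$ is a cube whose side tends to infinity, then $\mathbb E\,|(R+\xi)\triangle R|/|R|\to0$, by dominated convergence.

### A.1 Proof of Theorem 1

We have $K=\int_0^\infty e^{-t}P_t\,dt$ and $\nabla P_tu(y)=t^{-1/2}\,\mathbb E[Z\,u(y+\sqrt tZ)]$. Testing against a unit vector gives
$$|\nabla P_tu|\le\sqrt{2/(\pi t)}\,\|u\|_\infty.\tag{6}$$
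Integrating against $e^{-t}$ yields $|\nabla Ku|\le\sqrt2\|u\|_\infty$.

If $g$ has bounded continuous derivatives up to order two, then $\partial_tP_tg=\frac12P_t\Delta g$. Integration by parts in $t$ gives
$$K(g-\tfrac12\Delta g)=g.\tag{7}$$
Suppose first that $u$ is smooth with bounded derivatives. Since $K$ commutes with $\Delta$, (7) gives $\frac12\Delta h=h-u$. Hence $\Phi(h)-\frac12\Delta\Phi(h)=D_\Phi u$, and (7) with $g=\Phi(h)$ proves the identity.

For general $u$, apply this to $u_j=P_{1/j}u$, which converges to $u$ boundedly and almost everywhere. By the formulas above, $Ku_j\to Ku$ and $\nabla Ku_j\to\nabla Ku$ boundedly and pointwise. Since $\xi$ has a density, dominated convergence completes the proof. ∎

### A.2 Proof of Theorem 2

Let $x=(W^2L/n)^{1/3}$, so that $\alpha W=Ux$. We may assume $x\le1$, since $|J|\le1$. The function $\Phi=\alpha f_*(\cdot/\alpha)$ satisfies
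$$0\le\Phi(t)\le W|t|,\qquad|\Phi'|\le W,\qquad0\le\Phi''\le1/\alpha.$$
For $u$ in (3) we have $|h|\le3U$, $|u-h|\le2U$ and $|\nabla h|^2\le2U^2$.

Write $D_\Phi u(y')=X-Y$, where $Y=\frac12\Phi''(h)|\nabla h|^2$ evaluated at $y'$. Then $|X|\le5WU$ and $0\le Y\le U^2/\alpha$. Theorem 1 gives $\mathbb E[X-Y]\ge0$. Therefore $\mathbb EY\le5WU$ and $\mathbb EY^2\le5WU^3/\alpha$.

Apply Hoeffding's inequality to $X$ and to the initial-state term, and Bernstein's inequality to $Y$. With probability at least $1-\beta$, for all $\pi$ and $\nu$,
$$|\hat J_f-J_f|\le6WU\sqrt{\frac{2L}n}+\sqrt{\frac{10WU^3L}{\alpha n}}+\frac{2U^2L}{3\alpha n}\le\Big(6\sqrt2+\sqrt{10}+\tfrac23\Big)Ux\le12.5\,Ux.$$

On $[0,W]$ we have $f(w)=W^2(1-\sqrt{1-w^2/W^2})\le w^2$. So $\mathbb E_{d^{\mathcal D}}f(w_\pi)\le W$ whenever $w_\pi\le W$. Assumption 3, the definition of $\hat\pi$, and (2) now give
$$J(\hat\pi)\ge\min_\nu J_f(\hat\pi,\nu)\ge\min_\nu J_f(\pi,\nu)-25Ux\ge J(\pi)-26Ux.\qquad∎$$

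### A.3 Proof of Theorem 3

**1 ⇒ 2.** Convolving $k$ with a narrow Fejér kernel gives a bounded continuous probability density $k_0$ whose Fourier transform has compact support, with $\|k_0-k\|_1\le\varepsilon/2$. Let $K_0$ be its averaging operator.

The functions $\theta\mapsto k_0(y-\theta)k_0(y'-\theta)$ are integrable. Their Fourier transforms are supported in one compact symmetric set that does not depend on $y,y'$. Wiener's lemma provides $g\in L^1$ with $\hat g\hat k=1$ there, and we may replace $g$ by its real part. Let $Gu(y)=\int u(y+x)g(x)\,dx$.

The operator $KG$ fixes each of these functions. By Fubini's theorem it also fixes $K_0u\cdot K_0v$. Hence $u\diamond v=G(K_0u\cdot K_0v)$ is a $(\|g\|_1,\varepsilon)$-splitter.

**2 ⇒ 3.** With $U=1$, the bracket in (5) is bounded by $9B$, and its conditional mean is within $\varepsilon$ of $\delta_{\pi,\nu}^2$. Apply Hoeffding's inequality.

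**3 ⇒ 1.** Suppose $\hat k$ has a zero, and let $2\omega$ be a zero of least norm. Then $\omega\ne0$ and $\varrho=|\hat k(\omega)|>0$. For $u(y)=\cos(\omega\cdot y)$ we have $Ku(\theta)=\varrho\cos(\omega\cdot\theta+b)$ for some $b$.

Let $R$ be a cube with one edge parallel to $\omega$ and side a multiple of $\pi/|\omega|$. Define the probability densities
$$q_\pm(\theta)=|R|^{-1}\big(1\pm\cos(2\omega\cdot\theta+2b)\big)\mathbf 1_R(\theta).$$
They satisfy $\mathbb E_{q_\pm}(Ku)^2=\varrho^2(\frac12\pm\frac14)$. Because $\hat k(2\omega)=0$,
$$\big((q_+-q_-)*k\big)(y)=\frac2{|R|}\mathbb E\Big[\cos\big(2\omega\cdot(y-\xi)+2b\big)\big(\mathbf 1_R(y-\xi)-\mathbf 1_R(y)\big)\Big].$$
The $L^1$ norm of this function tends to zero as $R$ grows.

Take one action, zero rewards and $\mathcal Z=\{0,1,2,\dots\}$. Let $d^{\mathcal D}$ be uniform on the states $(1,0),\dots,(N,0)$. State $(j,0)$ moves to $(0,\theta_j+\xi)$, where the $\theta_j$ are drawn independently, either all from $q_+$ or all from $q_-$. Set $\nu(0,y)=u(y)$, and $\nu=0$ elsewhere.

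Fix $n$ and let $N\to\infty$. The mean squared residual converges in probability to $\gamma^2\varrho^2(\frac12\pm\frac14)$. With probability tending to one no state is sampled twice, and the observed next states are then independent draws from $q_\pm*k$. Taking $R$ large makes the two data laws arbitrarily close in total variation. So for no $n$ can an estimator attain accuracy $\gamma^2\varrho^2/5$ with probability $2/3$ in both cases. ∎

### A.4 Proof of Theorem 4(a) and (b)

For (a), apply Theorem 1 with $\Phi(x)=x^2$ and polarize. The four terms are bounded by $1,1,1$ and $2$.

For (b), let $p$ be the density of $\tau$, and let $|u|,|v|\le1$. Put
$$a_t=\|p(\cdot-t)-p\|_1,\qquad b_t=\mathbb E\min\{1,\sqrt{t/\tau}\}.$$
Both tend to zero as $t\to0$. We have $\|P_tKu-Ku\|_\infty\le a_t$. By (6), the Gaussian Poincaré inequality and Minkowski's inequality, $Ku(y+\sqrt tZ)$ has standard deviation at most $b_t$. Hence
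$$\|P_t(Ku\,Kv)-Ku\,Kv\|_\infty\le b_t^2+2a_t.$$
Choose $t_0>0$ such that the right side is at most $\varepsilon/2$ for all $t\le t_0$.

By the Lévy–Khintchine formula, the Laplace transform of $p$ has no zero in the closed right half-plane. Nyman's theorem gives a real $g\in L^1(\mathbb R_+)$ such that $p*g$ is within $\varepsilon/2$ in $L^1$ of the uniform density on $[0,t_0]$. Define
$$u\diamond v=\int_0^\infty g(t)\,P_t(Ku\,Kv)\,dt.$$
Then $K(u\diamond v)=\int(p*g)(t)\,P_t(Ku\,Kv)\,dt$, which is within $\varepsilon$ of $Ku\,Kv$. The bound $B=\max\{1,\|g\|_1\}$ does not depend on $d$. ∎

### A.5 Proof of Theorem 4(c): Upper Bound

We extrapolate twice. The first step removes a small amount $t$ of the noise variance. This leaves room to simulate two observations with correlation near one, and the second step extrapolates their correlation to zero.

Let $\varepsilon\le1/2$ and $\ell_1=\log(2/\varepsilon)\le2\ell$. Set
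$$m=\big\lceil600\big(\ell_1+(d\ell_1^2)^{1/3}\big)\big\rceil,\qquad \varrho=\min\{\tfrac14,\sqrt{m/d}\},\qquad t=\frac\varrho{15},\qquad q=\lceil2\ell_1/t\rceil.$$
Then $q\le45\,\ell_1\max\{4,\sqrt{d/m}\}\le0.3\,m$.

**Step 1: lowering the variance.** Let $|g|\le1$ and fix $\theta$. The function $z\mapsto P_zg(\theta)$ extends holomorphically to $\operatorname{Re}z>0$. Its modulus is at most $(|z|/\operatorname{Re}z)^{d/2}$, which is the $L^1$ norm of the complex heat kernel.

Within distance $\varrho$ of $[1-t,1+t]$, this is at most $(1+4\varrho^2)^{d/4}\le e^m$. By Cauchy's estimate, the $m$-th derivative is at most $m!\,\varrho^{-m}e^m$ on that interval.

Let $\lambda_1,\dots,\lambda_m$ be the Lagrange weights that extrapolate from the nodes $1+pt/m$, $p=1,\dots,m$, to the point $1-t$. The interpolation remainder gives
$$\Big\|\sum_p\lambda_pP_{1+pt/m}\,g-P_{1-t}\,g\Big\|_\infty\le(2t/\varrho)^me^m\le e^{-m}.\tag{8}$$
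The weights satisfy
$$\sum_p|\lambda_p|\le\sum_p\frac{(2m)^{m-1}}{(p-1)!\,(m-p)!}\le(4e)^m.$$

**Step 2: removing the correlation.** Let $|u|,|v|\le1$ and
$$H(\rho)=\mathbb E\,u(\theta+Z_1)\,v(\theta+Z_2),$$
where $Z_1,Z_2$ are jointly Gaussian standard vectors with cross-covariance $\rho I$. By the Hermite expansion and Cauchy–Schwarz, $H$ is a power series whose coefficients have absolute sum at most one. Also $H(0)=Ku(\theta)Kv(\theta)$.

For $j=1,\dots,q$, put
$$\rho_j=1-\frac t2\Big(1+\frac jq\Big),\qquad b(z)=\prod_{l=1}^q\frac{\rho_l-z}{1-\rho_lz},\qquad c_j=-\frac{b(0)}{\rho_j\,b'(\rho_j)}.$$
On the unit circle $|b|=1$. Applying the residue theorem to $H(z)b(0)/(z\,b(z))$ gives
$$\Big|H(0)-\sum_jc_jH(\rho_j)\Big|\le b(0)\le e^{-tq/2}\le\varepsilon/2.\tag{9}$$
We have $b(0)\le\rho_j$ and $1-\rho_j\rho_l\le2t$, and the nodes have spacing $t/(2q)$. Therefore
$$\sum_j|c_j|\le\sum_j\prod_{l\ne j}\frac{1-\rho_j\rho_l}{|\rho_j-\rho_l|}\le\sum_j\frac{(4q)^{q-1}}{(j-1)!\,(q-j)!}\le(8e)^q\le e^{0.93m}.$$

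**Step 3: combining the two.** Let $g_j(y)=\mathbb E\,u(y+X_1)v(y+X_2)$, where $X_1,X_2$ are centered and jointly Gaussian, with covariances $tI$ and cross-covariance $(t-1+\rho_j)I$. This is a valid covariance because $1-t\le\rho_j\le1$. We have $P_{1-t}g_j(\theta)=H(\rho_j)$. Define
$$u\diamond v=\sum_{p,j}\lambda_p\,c_j\,P_{pt/m}\,g_j.$$
This map is bilinear, and it is bounded by $(4e)^me^{0.93m}\le e^{4m}$. By (8) and (9), its bias is at most $e^{-0.07m}+\varepsilon/2\le\varepsilon$. ∎

### A.6 Proof of Theorem 4(c): Lower Bound

Fix a $(B,\varepsilon)$-splitter.

**Step 1: the term $\ell$.** Extend $\diamond$ bilinearly to complex functions, which multiplies $B$ and $\varepsilon$ by at most four. Take $u=v=e^{i\omega\cdot y}$. Multiply $K(u\diamond u)-(Ku)^2$ by $e^{-2i\omega\cdot\theta}$ and average over growing cubes. This gives
$$e^{-|\omega|^2}\le4Be^{-2|\omega|^2}+4\varepsilon.$$
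Choosing $e^{-|\omega|^2}=8\varepsilon$ yields $B\ge1/(64\varepsilon)$.

Put $t=(\ell/d)^{1/3}$ and $X=d^{1/3}\ell^{2/3}$, so that $X=\ell/t=dt^2$. If $t>1/200$, then $X<200\ell$ and Step 1 suffices. Assume from now on that $t\le1/200$.

**Step 2: a dual inequality.** Let $\mathcal V$ be the projective tensor product of $C_0(\mathbb R^d)$ with itself, viewed as a space of functions $\Gamma(y,y')$. Let $N(\Gamma)$ be the infimum of $\sup|g_1|\cdot\sup|g_2|$ over representations $\Gamma(y,y')=\langle g_1(y),g_2(y')\rangle$ by continuous Hilbert-valued maps.

Direct sums and tensor products show that $N$ is subadditive, also over series and averages, and submultiplicative. Grothendieck's inequality says that compactly supported functions with finite $N$ lie in $\mathcal V$, and that $\|\Gamma\|_{\mathcal V}\le2N(\Gamma)$ on $\mathcal V$.

For $\Gamma\in\mathcal V$, put $\bar\Gamma(y,y')=\mathbb E\,\Gamma(y+Z,y'+Z)$, a Bochner integral in $\mathcal V$. We claim that, for an independent copy $Z'$ of $Z$,
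$$|\mathbb E\,\Gamma(Z,Z')|\le B\|\bar\Gamma\|_{\mathcal V}+\varepsilon\|\Gamma\|_{\mathcal V}.\tag{10}$$

To see this, extend $u\otimes v\mapsto(u\diamond v)(y)$ to a functional $\Lambda_y$ on $\mathcal V$. It has norm at most $B$ and is measurable in $y$. Write $\Gamma_\theta=\Gamma(\cdot-\theta,\cdot-\theta)$. For every $\theta$, the bias bound gives
$$|\mathbb E\,\Lambda_{\theta+Z}(\Gamma_\theta)-\mathbb E\,\Gamma(Z,Z')|\le\varepsilon\|\Gamma\|_{\mathcal V}.$$
Average $\theta$ over a growing cube $R$ and substitute $y=\theta+Z$. The first term becomes $|R|^{-1}\int_R\Lambda_y(\bar\Gamma_y)\,dy+o(1)$, which proves (10).

**Step 3: a witness.** We construct a $\Gamma$ that is large on two independent noise vectors but very small on nearby pairs.

Let $a=\sqrt{\ell/2}$ and $T(x)=(1-|x-a-1|)_+$. With $\varphi_v$ the scalar Gaussian density of variance $v$, define
$$\Psi(z)=\int T(x)\,\varphi_{z+32t}(x)\,dx,\qquad D(y,y')=|y-y'|^2/d.$$
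The tent $T$ is an average of the functions $\cos(\omega(x-a-1))$ under the Fejér density. Moreover,
$$\Psi(D(y,y'))=\mathbb E\,T\big(Z\cdot(y-y')/\sqrt d+\sqrt{32t}\,Z_0\big)$$
for an independent scalar standard Gaussian $Z_0$. So $\Psi(D)$ is an average of kernels of the form $\cos(A_1(y)-A_2(y'))$, and $N(\Psi(D))\le1$.

Choose a continuous $\chi:\mathbb R^d\to[0,1]$ that equals one when $|y|^2\le d$ and zero when $|y|^2\ge d+1$. Set
$$\Gamma(y,y')=\chi(y)\chi(y')\Psi(D(y,y')).$$
Then $\Gamma\ge0$ and $\|\Gamma\|_{\mathcal V}\le2$.

Consider the event that $|Z|^2,|Z'|^2\in[d/2,d]$ and $Z\cdot Z'\le0$. Its probability is positive for each $d$ and tends to $1/8$, so it is bounded below uniformly in $d$. On this event $D+32t\in[1,5]$, and so $\Psi(D)\ge(10\pi)^{-1/2}e^{-(a+2)^2/2}$. Since $(a+2)^2/2\le a^2+4$,
$$\mathbb E\,\Gamma(Z,Z')\ge c_1e^{-\ell/2}\tag{11}$$
for an absolute constant $c_1>0$.

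**Step 4: the averaged witness is small.** Since $D$ is translation invariant,
$$\bar\Gamma(y,y')=\Psi(D(y,y'))\,\langle\chi_y,\chi_{y'}\rangle,$$
where $\chi_y=\chi(y+\cdot)$ is viewed in Gaussian $L^2$ and has norm at most one. For $|y|^2\ge td$, Chernoff's bound with $\lambda=t/4$ gives
$$|\chi_y|^2\le e^{\lambda(d+1)}(1+2\lambda)^{-d/2}e^{-\lambda|y|^2/(1+2\lambda)}\le e^{t/4+X/16-X/6}\le2e^{-X/10}.$$

Take a continuous cutoff $\vartheta:\mathbb R^d\to[0,1]$ that equals one when $|y|^2\le td$ and zero when $|y|^2\ge2td$. Split $\bar\Gamma$ according to
$$1=\vartheta(y)\vartheta(y')+(1-\vartheta(y))+\vartheta(y)(1-\vartheta(y')).$$
The last two pieces together have $N\le3e^{-X/20}$.

For the first piece, restrict both variables to the ball $|y|^2\le2td$. Expanding $D=(|y|^2+|y'|^2-2y\cdot y')/d$ shows that $N(D)\le8t$ there. For complex $|z|\le16t$, the number $v=z+32t$ satisfies $\operatorname{Re}(1/v)\ge1/(48t)$ and $|v|\le3\operatorname{Re}v$. Therefore
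$$|\Psi(z)|\le\int_a^\infty|\varphi_v(x)|\,dx\le\frac{\sqrt3}2\,e^{-a^2/(96t)}\le e^{-X/192}.$$
The $j$-th Taylor coefficient of $\Psi$ is thus at most $(16t)^{-j}e^{-X/192}$ in modulus. Summing the series gives $N(\Psi(D))\le2e^{-X/192}$ on the ball. Altogether, $\|\bar\Gamma\|_{\mathcal V}\le10\,e^{-X/192}$.

Now (10) and (11) give $c_1e^{-\ell/2}\le10Be^{-X/192}+2e^{-\ell}$. Since $\ell\le X/200$, this implies $B\ge(c_1/20)\,e^{X/400}$ once $\varepsilon_0$ is small enough. Together with Step 1, this proves the lower bound. ∎

### A.7 Proof of Theorem 5

We may assume $\alpha\le2U$ in both parts. Otherwise the error term in (a) is $C\alpha>2$ and the claim is trivial.

The bracket in (5) is bounded by $9BU^2$, and its conditional mean is within $\varepsilon U^2$ of $\delta_{\pi,\nu}^2$. Hoeffding's inequality and a union bound give, for all $\pi$ and $\nu$,
$$|\hat J_\diamond-J_f|\le\frac\eta{2\alpha}+U\sqrt{2L/n}\le\frac\eta\alpha,\tag{12}$$
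with probability at least $1-\beta/2$.

**(a)** By Assumption 3, (12) and (2),
$$J(\hat\pi)\ge\min_\nu J_f(\hat\pi,\nu)\ge\min_\nu J_f(\pi,\nu)-\frac{2\eta}\alpha\ge J(\pi)-\frac{\alpha C}2-\frac{2\eta}\alpha=J(\pi)-2\sqrt{C\eta}.$$

**(b)** Completing the square in (1) gives
$$J_f(\pi,\nu)=J(\pi)-\frac\alpha2\mathbb E_{d^{\mathcal D}}w_\pi^2+\frac1{2\alpha}\|\delta_{\pi,\nu}-\alpha w_\pi\|^2_{L^2(d^{\mathcal D})}.$$
The last term vanishes at $\nu^*_\pi$. So (12) implies
$$\|\delta_{\pi,\hat\nu}-\alpha w_\pi\|_{L^2(d^{\mathcal D})}\le2\sqrt\eta.\tag{13}$$

The bracket in $\hat g$ is bounded by $3BU^2$. With probability at least $1-\beta/2$, Hoeffding's inequality places every $\hat g(\nu)$ within $\eta/\alpha$ of
$$g(\nu)=(1-\gamma)\,\mathbb E_{\mu_0}\nu^\psi+\gamma\,\mathbb E_{d^{\mathcal D}}\Big[\frac{\delta_{\pi,\nu}}\alpha\;\mathbb E[\nu^\psi(s')\mid s,a]\Big].$$
By (13), replacing $\delta_{\pi,\hat\nu}/\alpha$ with $w_\pi$ changes $g(\hat\nu)$ by at most $2U\sqrt\eta/\alpha$. By the flow equation for $d^\pi$, the resulting expression equals $\mathbb E_{d^\pi}[\hat\nu\psi]$.

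It remains to bound $e=\hat\nu-\nu^*_\pi$. With $\mathcal P_\pi$ the state-action transition operator,
$$e=\gamma\mathcal P_\pi e-(\delta_{\pi,\hat\nu}-\alpha w_\pi).$$
The flow equation gives $\gamma\,d^\pi\mathcal P_\pi\le d^\pi$. By Jensen's inequality, $\gamma\mathcal P_\pi$ therefore has norm at most $\sqrt\gamma$ on $L^2(d^\pi)$. Hence
$$\|e\|_{L^2(d^\pi)}\le\frac{2\sqrt{W\eta}}{1-\sqrt\gamma}\le\frac{4\sqrt{W\eta}}{1-\gamma}.$$
Adding the three errors proves (b). ∎

### A.8 Proof of Theorem 6

**Construction.** Fix a sign $\sigma\in\{\pm1\}$, the integer $M=10n$, and a large multiple $N$ of $M$. The coordinate $z$ records one of four layers and, in layers 0 and 1, a label. We have $F=0$ except on transitions out of layer 1.

Layer 1 has $2N$ labels. Assign each label a type $(m,b)\in\{0,\dots,M-1\}\times\{0,1\}$, uniformly at random subject to every type being used $N/M$ times. The dynamics are as follows.

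- **Layer 0** has $N$ labels. The initial state has a uniform label and a uniform $y\in[0,1]$. The action *stop* leads to layer 3. The action *go* leads to layer 1, through a uniformly random bijection onto the labels with $b=0$. In later layers the action has no effect.
- **Layer 1** leads to layer 2, with $F=2m+b$ if $\sigma=1$, and $F=2m+b+\frac12$ if $\sigma=-1$.
- **Layer 2** leads to layer 3. Its reward has period two in $y$. On the four consecutive intervals of length $\frac12$ in $[0,2)$ it takes the values $\frac12,\,0,\,-\frac12,\,\sigma$.
- **Layer 3** is absorbing. Rewards outside layer 2 are zero.

**Realizability.** Every window $[F,F+1]$ that occurs has average reward $\sigma/4$. For every policy, $Q_\pi$ therefore equals the reward in layer 2, $\sigma/8$ in layer 1, $\sigma/16$ for *go* in layer 0, and zero elsewhere. This function depends only on $\sigma$, which gives the two critics.

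**Coverage.** Let $d^{\mathcal D}$ give mass $1/4$ to each layer, with uniform labels and actions. Outside layer 2, $y$ is uniform on $[0,1]$. In layer 2, it is uniform on the part of $[0,2M)$ where $y\bmod2<\frac32$.

Labels with $b=0$ lead only into this part. Comparing densities bounds $w_\pi$ in the four layers by $4$, $4$, $\frac32$ and $4$, for every $\pi$.

**Indistinguishability.** The reward on the support of $d^{\mathcal D}$ does not depend on $\sigma$. The only observations affected by $\sigma$ are thus the values $y'$ that follow layer-1 states.

Let $N\to\infty$. With probability tending to one, all layer-1 labels in the data are distinct, whether they appear as current or as next states. By symmetry, the types of those that appear as current states converge in total variation to independent uniform types, independent of the remaining data.

In this limit the corresponding $y'$ are uniform on $[0,2M]$ if $\sigma=1$, and on $[\frac12,2M+\frac12]$ if $\sigma=-1$. So the two mixture laws of the data differ by at most $n/(4M)+o(1)\le1/3$ in total variation.

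A policy that plays *go* with average probability $p$ has suboptimality $(1-p)/32$ when $\sigma=1$, and $p/32$ when $\sigma=-1$. The two expected suboptimalities therefore sum to at least $(1-\frac13)/32$. One of them exceeds $1/100$, and so does the expected suboptimality on some member of the family. ∎
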